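# Near-Linear Inapproximability of Matrix Rigidity over Every Field, Assuming NP ⊄ BPP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational cost of *reconstructing a low-rank matrix*: given $M$ and $d$, change few entries of $M$ so that its rank drops to $d$. The least number of changes is known as the rigidity of $M$. Over the reals, this quantity was known to be NP-hard to approximate within a logarithmic factor.

Our main result raises this factor to $n^{1-\gamma}$, for every fixed $\gamma>0$ and over every field, under randomized reductions. Specifically, it is hard to tell apart $n\times n$ matrices whose rank drops to $0.71n$ by changing only diagonal entries, from matrices whose rank stays above $(1-\gamma)n$ after any $n^{2-\gamma}$ changes. Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time reconstruction algorithm, local or not, multiplies the error by $d^{1-\gamma}$ on some inputs, even if it may output rank $1.4d$. For this relaxed problem with $d=\Omega(n)$, the exponent is optimal.

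We also consider the task of correcting one vector of length $n$ towards a given subspace. Over every fixed field of positive characteristic, we give a short deterministic reduction showing that it is NP-hard to distinguish distance at most $n^{\gamma}$ from distance more than $n^{1-\gamma}$.

**Key words:** Matrix rigidity, low-rank matrix reconstruction, local reconstruction, hardness of approximation, nearest codeword.

## 1 Introduction

Consider an input of the form
$$M=\tilde M+S,$$
where $\tilde M$ has rank at most $d$ over a field $\mathbb F$, and an adversary has chosen $S$ to be nonzero in at most an $\epsilon$-fraction of the entries. We would like to find some low-rank matrix that agrees with $M$ almost everywhere.

David, Goldenberg and Krauthgamer [DGK16] showed that this can be done locally, with error $O(\sqrt{d\epsilon})$. Their algorithm has two limitations. Its guarantee is meaningful only when $\epsilon$ is below roughly $1/d$, and its preprocessing time is exponential in $d$. They suspected that an algorithm making as few queries as theirs must lose a factor $d$ in the error. Approximation schemes were later found for every fixed $d$ [BBB+19, FGL+20, CFG+24], but their running times are also at least exponential in $d$. This leaves open what can be achieved in time polynomial in the rank.

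We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, polynomial-time algorithms must lose a factor of almost $d$. This holds over every field, however many entries the algorithm reads, and even if it exceeds the target rank by 40% (Section 1.1). We then turn to Subspace Reconstruction, where in positive characteristic we obtain a similar bound by a deterministic reduction (Section 1.2).

### 1.1 Matrix Reconstruction

Let $\|S\|_0$ be the number of nonzero entries of $S$. The *rigidity* of $M$ over $\mathbb F$ [Val77] is
$$\operatorname{Rig}_M(r):=\min\{\|S\|_0 \;:\; \operatorname{rank}(M-S)\le r\},$$
where $S$ ranges over all matrices with entries in $\mathbb F$. An integer matrix is viewed as a matrix over $\mathbb F$ in the natural way. Two matrices are *$\epsilon$-close* if they differ in at most an $\epsilon$-fraction of their entries, and are *$\epsilon$-far* otherwise.

The next definition relaxes that of [DGK16]. It does not require locality, and it permits extra rank.

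**Definition 1.1.** *An* $(\epsilon',d')$-reconstructor *is a randomized algorithm that receives $M$, $d$ and $\epsilon$, and satisfies the following.*

1. *It always outputs a matrix $M'$ of rank at most $d'$.*
2. *Whenever $M$ is $\epsilon$-close to a matrix of rank at most $d$, the output is $\epsilon'$-close to $M$ with probability at least $2/3$.*

Running time is measured in bit operations. Over an infinite field, the output may use any representation in which equality with an input entry can be tested in polynomial time.

**Theorem 1.2 (Main Theorem).** *For every $0<\gamma<1/4$ there is a randomized polynomial-time algorithm that maps a Boolean formula $\varphi$ to an integer matrix $M\in\mathbb Z^{n\times n}$, such that the following holds over every field $\mathbb F$.*

1. *If $\varphi$ is satisfiable, then the rank of $M$ can be reduced to at most $0.71n$ by changing only diagonal entries. In particular, $\operatorname{Rig}_M(0.71n)\le n$.*
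2. *If $\varphi$ is unsatisfiable, then with probability at least $1-2^{-n}$,*
$$\operatorname{Rig}_M\big((1-\gamma)n\big)>n^{2-\gamma}.$$

**Corollary 1.3.** *Fix a field $\mathbb F$ and $\gamma>0$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then the rigidity of $n\times n$ matrices over $\mathbb F$, with the target rank given as input, cannot be approximated within factor $n^{1-\gamma}$ in polynomial time. Furthermore, there is no polynomial-time $(d^{1-\gamma}\epsilon,\,1.4d)$-reconstructor.*

Both statements are proved in Section 3. We comment on their parameters.

First, the exponent is optimal for algorithms with this much extra rank, when $d=\Omega(n)$. Indeed, output $M$ if its rank is at most $1.4d$, and output $0$ otherwise. In the second case $\operatorname{Rig}_M(d)>0.4d$, so the ratio is $O(n^2/d)=O(n)$. Theorem 1.2 says that no efficient algorithm beats this trivial one by a polynomial factor. When the output rank must not exceed $d$, the best achievable ratio may be larger than $d$, and we do not determine it.

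Second, the constant $0.71$ comes from the known hardness of Vertex Cover. Under the Unique Games Conjecture, the same reduction applied to [KR08] replaces it by $1/2+\gamma$. We do not rule out algorithms whose output rank is $2d$ or more.

Third, removing the randomness would be difficult. The matrices in the second case are rigid in the sense of Valiant, and constructing such matrices explicitly is a long-standing challenge.

**Applications.** We mention two direct consequences.

- *Local reconstruction.* A local reconstructor yields a global one by querying all of its entries. Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no local reconstructor with error $d^{1-\gamma}\epsilon$ has both phases running in time $\operatorname{poly}(d,1/\epsilon)$. This is a computational counterpart of the suspicion in [DGK16], which concerned the number of queries.
- *Certifying rigidity.* Suppose a sound proof system had polynomial-size proofs of $\operatorname{Rig}_M(0.71n)>n$ for all matrices that satisfy the far stronger bound in the second case of Theorem 1.2. Then $\mathrm{coNP}\subseteq\mathrm{AM}$, because the verifier can run the reduction with public coins and ask for such a proof.

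**Related Work.** Computing rigidity exactly is NP-hard already for $d=2$ over $\mathbb F_2$, by a proof of Feige that appears in [DGK16]. For fixed $d$, approximation schemes are known over finite fields [BBB+19, FGL+20] and over the reals [CFG+24]. For general $d$, Bringmann, Kolev and Woodruff [BKW17] obtain over the reals a polynomial-time $O(d^2\log n)$-approximation with output rank $O(d\log n)$.

Two hardness results are closest to ours. Cohen-Addad et al. [CFG+24] proved that real rigidity is NP-hard to approximate within $\Omega(\log n)$. Alekhnovich [Ale03] showed that over $\mathbb F_2$, non-rigid matrices are hard to tell from random ones, under an average-case conjecture about noisy linear equations. One can also transfer hardness from linear systems, such as the subpolynomial factors of [ABSS97], as in Section 4.3. That route produces matrices of rank $d+1$, so it gives nothing once any extra rank is allowed.

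### 1.2 Subspace Reconstruction under Hamming Distance

In the Subspace Reconstruction model of [DGK16], the query phase receives a vector $w$ and must return a nearby vector in a subspace $V$ that was fixed earlier. For a general $V$, given by a basis, this is the Nearest Codeword problem. Write $\operatorname{dist}(w,V):=\min_{x\in V}\|w-x\|_0$.

**Theorem 1.4.** *Fix a prime $p$ and $0<\gamma<1/2$. Given a subspace $V\subseteq\mathbb F_p^n$ and a vector $w\notin V$, it is NP-hard under deterministic reductions to distinguish $\operatorname{dist}(w,V)\le n^{\gamma}$ from $\operatorname{dist}(w,V)>n^{1-\gamma}$. The same instances are hard over every field of characteristic $p$.*

In positive characteristic, this gives hardness of rigidity without randomization, at the price of allowing no extra rank.

**Corollary 1.5.** *Fix a field of positive characteristic and $\gamma>0$. Given $M$ and $d$, approximating $\operatorname{Rig}_M(d)$ within factor $d^{1-\gamma}$ is NP-hard under deterministic reductions, even when $M$ has rank $d+1$.*

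**Related Work.** Binary Nearest Codeword can be approximated within $O(n/\log n)$ [BK02, APY09]. The classical hardness results give subpolynomial factors [ABSS97, DKRS03], and factor $n^{1-\gamma}$ follows from the conjecture of [Ale03]. We also recall a 2026 announcement [Ope26] of NP-hardness within a small fixed power of $n$, based on linear constraints on power sums. Our use of power sums is indebted to it, although we use none of its results. We make no claim of priority for the statement of Theorem 1.4, and include it for its short proof and for Corollary 1.5.

### 1.3 Technical Contribution

The main theorem rests on a connection between rigidity and vertex covers. Take a graph $G$ on $v$ vertices and a block size $g$ that is a large power of $v$. Let $B$ be the block upper-triangular matrix with identity blocks on the diagonal, a random $0/1$ block for each edge, and zeros elsewhere. Our instance is
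$$M=B^{-1}.$$
We show that for every budget of changes between $n=vg$ and $n^2/v^7$, the lowest reachable rank is essentially $g$ times the vertex cover number of $G$.

The starting point is the identity $(M-S)B=\mathrm{Id}-SB$. If $S$ is the diagonal indicator of an independent set, then the corresponding columns of $\mathrm{Id}-SB$ vanish. This costs only $g$ changes per vertex. Intuitively, to do better, $S$ would have to describe a sizable part of one random block, which takes almost $g^2$ entries. The ratio between these two costs is the hardness factor.

The difficulty is that $S$ need not respect the blocks, and that over an infinite field it ranges over infinitely many values. We handle this in two steps. When the random entries are replaced by indeterminates, a min-max theorem shows that no $S$, sparse or dense, does better than an independent set. We then substitute the random blocks one at a time. If the rank drops noticeably in some step, then the core identity of [DGK16] *reconstructs* a large piece of the new block from $S$ and the other entries. Counting zero patterns shows that a random block is unlikely to have such a short description.

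Zero-pattern and sign-pattern counting is an established way to prove that random matrices are rigid, see e.g. [PR94]. Attaching incompressible data to a combinatorial instance is familiar from hardness proofs for circuit minimization [Ila20, Hir22].

Theorem 1.4 uses different ideas. We encode an assignment by one element $\phi$ of a large field. The Parvaresh–Vardy encoding [PV05] lets a very sparse vector determine a long sequence of powers of $\phi$ linearly. Conversely, an interpolation argument in the style of [GUV09] shows that every moderately sparse vector yields a sequence with a short linear recurrence, and we read a satisfying assignment from one of its roots.

### 1.4 Relation to Property Testing

Krauthgamer and Sasson [KS03] showed that if $M$ is $\delta$-far from rank $r$, then a random $O(r/\delta)\times O(r/\delta)$ submatrix is likely to have rank above $r$. This test tolerates some noise. Take $r=\lfloor1.4d\rfloor$ and a small constant $c>0$. If $M$ is $(c\delta^2/d)$-close to rank $d$, then the submatrix is likely to contain at most $0.4d$ errors, and hence to have rank at most $r$.

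Therefore, matrices that are $d^{-\gamma}$-far from rank $1.4d$ can be told apart in polynomial time from those that are $(c\,d^{-1-2\gamma})$-close to rank $d$. Theorem 1.2, applied with $\gamma/2$, shows that they cannot be told apart from those that are $(1/d)$-close, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. So the noise level $1/d$ that limits the algorithm of [DGK16] is also, up to a factor $O(d^{2\gamma})$, where this testing problem becomes hard.

## 2 Preliminaries

We write $T_{R,C}$ for the submatrix of $T$ with rows $R$ and columns $C$, and $\mathrm{Id}$ for the identity matrix. The *corank* of a square matrix is its order minus its rank. For a graph $G$ on $v$ vertices, $\alpha(G)$ is the size of a largest independent set, and $\tau(G)=v-\alpha(G)$ is the size of a smallest vertex cover.

Section 3 uses three known results.

**Theorem 2.1** ([Gee99], see also [Mur00, Section 4.2])**.** *Let $T$ be a matrix in which every entry is either an element of $\mathbb F$ or an indeterminate, and no indeterminate appears twice. Then for some $a,b\ge0$, one can delete $a$ rows and $b$ columns so that the remaining submatrix $T'$ contains no indeterminates and*
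$$\operatorname{rank}(T)=\operatorname{rank}(T')+a+b.$$
*Here ranks are taken over the field of rational functions.*

The *zero pattern* of polynomials $f_1,\dots,f_k$ at a point $x$ is the set $\{i: f_i(x)=0\}$.

**Theorem 2.2** ([RBG01])**.** *Over any field, $k$ polynomials of degree at most $D$ in $\sigma$ variables have at most $\binom{kD+\sigma}{\sigma}\le(kD+1)^\sigma$ distinct zero patterns.*

**Theorem 2.3** ([KMS17, DKK+18, KMS23])**.** *For every sufficiently small $\delta>0$, it is NP-hard to distinguish graphs on $v$ vertices with $\alpha(G)\ge(1-1/\sqrt2-\delta)v$ from those with $\alpha(G)\le\delta v$.*

## 3 Hardness of Matrix Reconstruction

### 3.1 From Vertex Cover to Rigidity

This section is devoted to Theorem 1.2. We need the following elementary identity, on which the algorithm of [DGK16] is based. Appendix A recalls its proof.

**Fact 3.1.** *Let $R$ index a basis of the rows of a nonzero matrix $T$, and let $C$ index a basis of its columns. Then $T_{R,C}$ is invertible, and for all sets $X$ of rows and $Y$ of columns,*
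$$T_{X,Y}=T_{X,C}\,(T_{R,C})^{-1}\,T_{R,Y}.$$

**Definition 3.2.** *Let $G$ be a graph on the vertex set $[v]$, let $g\in\mathbb N$, and put $n=vg$. The random matrix $B\in\{0,1\}^{n\times n}$ consists of $v\times v$ blocks, each of size $g\times g$, as follows.*

- *Every diagonal block is the identity.*
- *For every edge $\{a,b\}$ with $a<b$, block $(a,b)$ is filled with independent uniform bits.*
- *All other blocks are zero.*

*We define $M(G,g):=B^{-1}$.*

Since $(\mathrm{Id}-B)^v=0$, we have $M(G,g)=\sum_{i<v}(\mathrm{Id}-B)^i$. This is an integer matrix whose entries have $O(v\log n)$ bits. It is computable in time $\operatorname{poly}(n)$, and it is the inverse of $B$ over every field.

**Lemma 3.3 (Main Lemma).** *Fix an integer $c\ge6$. Let $G$ be a graph with at least one edge on $v$ vertices, where $v$ is sufficiently large in terms of $c$. Let $g=v^c$ and $M=M(G,g)$. Then over every field $\mathbb F$:*

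1. *there is always a diagonal matrix $S$ with $\operatorname{rank}(M-S)\le\tau(G)\,g$; and*
2. *with probability at least $1-2^{-n}$, every $S\in\mathbb F^{n\times n}$ with $\|S\|_0\le n^2/v^7$ satisfies*
$$\operatorname{rank}(M-S)>\big(\tau(G)-\tfrac12\big)\,g.$$

*Proof.* As $B$ is invertible and $(M-S)B=\mathrm{Id}-SB$,
$$\operatorname{corank}(M-S)=\operatorname{corank}(\mathrm{Id}-SB).\tag{1}$$

For the first part, let $A\subseteq[n]$ consist of the $\alpha(G)g$ indices that belong to the vertices of a largest independent set. Let $S$ be the diagonal indicator matrix of $A$. The rows of $SB$ outside $A$ are zero, and $(SB)_{A,A}=B_{A,A}=\mathrm{Id}$. Hence the columns of $\mathrm{Id}-SB$ indexed by $A$ are zero, and (1) gives $\operatorname{rank}(M-S)\le n-|A|=\tau(G)g$.

For the second part, order the edges as $e_1,\dots,e_m$. Assign a distinct indeterminate to each position in each edge block, and let $\mathbb K$ be the field of rational functions over $\mathbb F$ in all of them. For $0\le k\le m$, obtain $B_k$ from $B$ by replacing the blocks of $e_{k+1},\dots,e_m$ with their indeterminates. Thus $B_0$ is not random, and $B_m=B$. Define the $2n\times2n$ matrix
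$$T_k(S):=\begin{pmatrix}\mathrm{Id}&S\\ B_k&\mathrm{Id}\end{pmatrix}$$
over $\mathbb K$. Subtracting $S$ times the bottom half from the top half shows that $T_k(S)$ has the same corank as $\mathrm{Id}-SB_k$. By (1),
$$\operatorname{corank}T_m(S)=\operatorname{corank}(M-S).\tag{2}$$

Set
$$\sigma:=n^2/v^7,\qquad \rho:=g/v^2=n/v^3,$$
which are both integers. We use two claims, whose proofs follow this one.

**Claim 3.4.** *Every $S\in\mathbb F^{n\times n}$ satisfies $\operatorname{corank}T_0(S)\le\alpha(G)\,g$.*

**Claim 3.5.** *Call step $k\in[m]$* bad *if some $S\in\mathbb F^{n\times n}$ with $\|S\|_0\le\sigma$ satisfies*
$$\operatorname{corank}T_k(S)\ge\operatorname{corank}T_{k-1}(S)+\rho.$$
*Each step is bad with probability at most $2^{6n}\,n^{6\sigma}\,2^{-\rho^2}$.*

We have $\sigma=\rho^2/v$, and also $n\le\rho^2/v$ because $n\ge v^7$. Consequently, for large $v$,
$$6n+6\sigma\log_2n\le\frac{6+6(c+1)\log_2v}{v}\,\rho^2\le\frac{\rho^2}{2}.$$
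By Claim 3.5, the probability that some step is bad is at most $v^2\,2^{-\rho^2/2}\le v^2\,2^{-vn/2}\le2^{-n}$.

Suppose that no step is bad, and let $\|S\|_0\le\sigma$. Using (2), Claim 3.4 and $m<v^2/2$,
$$\operatorname{corank}(M-S)\le\alpha(G)g+m\rho<\big(\alpha(G)+\tfrac12\big)g.$$
This is the second part of the lemma. □

*Proof of Claim 3.4.* Apply Theorem 2.1 to $T=T_0(S)$. Let $P\subseteq[n]$ index the rows of the bottom half that survive in $T'$, and let $Q\subseteq[n]$ index the surviving columns of the left half. Then $(B_0)_{P,Q}$ contains no indeterminates, so
$$(B_0)_{P,Q}=\mathrm{Id}_{P,Q}.$$
In particular, $P\cap Q$ cannot contain indices belonging to two adjacent vertices. Therefore $|P\cap Q|\le\alpha(G)g$.

Now restore to $T'$ all the deleted rows of the top half and all the deleted columns of the right half. The result is
$$T''=\begin{pmatrix}\mathrm{Id}_{[n],Q}&S\\ \mathrm{Id}_{P,Q}&\mathrm{Id}_{P,[n]}\end{pmatrix}.$$
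Each restored row or column raises the rank by at most one, so Theorem 2.1 gives
$$\operatorname{rank}(T)\ge\operatorname{rank}(T'')+(n-|P|)+(n-|Q|).$$

In $T''$, select the top rows $Q$ and the bottom rows $P\setminus Q$, together with the left columns $Q$ and the right columns $P\setminus Q$. They form the invertible matrix
$$\begin{pmatrix}\mathrm{Id}&S_{Q,P\setminus Q}\\0&\mathrm{Id}\end{pmatrix}.$$
Hence $\operatorname{rank}(T'')\ge|P\cup Q|$, and
$$\operatorname{corank}(T)\le|P|+|Q|-|P\cup Q|=|P\cap Q|\le\alpha(G)g.\qquad\square$$

*Proof of Claim 3.5.* We first show that in a bad step, a $\rho\times\rho$ piece of the new block can be reconstructed. Let $S$ witness that step $k$ is bad, and write $T=T_k(S)$. Let $X_0$ and $Y_0$ be the sets of $g$ rows and $g$ columns of $T$ that hold the block of $e_k$.

The matrices $T$ and $T_{k-1}(S)$ agree outside the rows $X_0$. So every vector in the left kernel of $T$ that vanishes on $X_0$ also lies in the left kernel of $T_{k-1}(S)$. As the coranks differ by at least $\rho$, the projection of the left kernel of $T$ to the coordinates $X_0$ has dimension at least $\rho$.

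Choose $X\subseteq X_0$ of size $\rho$ such that this kernel projects onto all of $\mathbb K^X$. Then every row in $X$ is a linear combination of rows outside $X$, and so $T$ has a row basis $R$ disjoint from $X$. The same argument for columns gives $Y\subseteq Y_0$ of size $\rho$ and a column basis $C$ disjoint from $Y$. By Fact 3.1,
$$\det(T_{R,C})\ne0\quad\text{and}\quad\det(T_{R,C})\cdot T_{X,Y}=T_{X,C}\,\operatorname{adj}(T_{R,C})\,T_{R,Y},\tag{3}$$
where adj denotes the adjugate matrix.

We now bound the probability of (3). Fix sets $X\subseteq X_0$ and $Y\subseteq Y_0$ of size $\rho$, sets $R,C\subseteq[2n]$ of equal size that are disjoint from $X$ and $Y$ respectively, and a set $\Sigma\subseteq[n]^2$ of size $\sigma$. The number of such choices is at most
$$2^{2g}\cdot2^{4n}\cdot n^{2\sigma}\le2^{6n}n^{2\sigma}.$$

Condition on all the random bits except the $\rho^2$ bits of $T_{X,Y}$. By disjointness, none of these $\rho^2$ bits appears in $T_{X,C}$, $T_{R,C}$ or $T_{R,Y}$. Regard the entries of $S$ on $\Sigma$ as $\sigma$ variables, and set its other entries to zero. The entries of
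$$T_{X,C}\,\operatorname{adj}(T_{R,C})\,T_{R,Y}$$
are then $\rho^2$ fixed polynomials over $\mathbb K$ in these variables, each of degree at most $3n$.

Suppose (3) holds for some $S$ supported on $\Sigma$. Since $T_{X,Y}$ is a $0/1$ matrix, it is determined by the zero pattern of these polynomials at $S$. By Theorem 2.2, at most $(3n\rho^2+1)^\sigma\le n^{4\sigma}$ matrices arise in this way. But $T_{X,Y}$ is uniform among $2^{\rho^2}$ matrices, so the probability that such an $S$ exists is at most $n^{4\sigma}2^{-\rho^2}$. A union bound over $X,Y,R,C,\Sigma$ proves the claim. □

### 3.2 Proof of the Main Theorem

*Proof of Theorem 1.2.* Choose an integer $c\ge6$ with $7/(c+1)\le\gamma$, and a sufficiently small $\delta\le\min\{\gamma/2,\,0.002\}$. Map $\varphi$ to a graph $G$ using Theorem 2.3. Taking disjoint copies of $G$ preserves $\alpha(G)/v$, so we may assume that $v\ge1/\gamma$ and that $v$ is large enough for Lemma 3.3. Output $M=M(G,v^c)$. Its order is $n=v^{c+1}$, so the reduction takes polynomial time.

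If $\varphi$ is satisfiable, then $\tau(G)\le(1/\sqrt2+\delta)v\le0.71v$, and the first part of Lemma 3.3 applies. (If $G$ has no edges, then $M=\mathrm{Id}$ and the conclusion is immediate.)

If $\varphi$ is unsatisfiable, then
$$\big(\tau(G)-\tfrac12\big)g\ge\Big(1-\delta-\frac1{2v}\Big)n\ge(1-\gamma)n.$$
Also $n^2/v^7=n^{2-7/(c+1)}\ge n^{2-\gamma}$. The second part of Lemma 3.3 completes the proof. □

*Proof of Corollary 1.3.* Decreasing $\gamma$ only strengthens the statement, so assume $\gamma\le0.005$. Let $M$ be the matrix of Theorem 1.2, and put $d=\lfloor0.71n\rfloor$ and $\epsilon=1/n$. Then $1.4d\le(1-\gamma)n$.

If $\varphi$ is satisfiable, then $\operatorname{Rig}_M(d)\le n$. Otherwise, with high probability, $\operatorname{Rig}_M(d)\ge\operatorname{Rig}_M(1.4d)>n^{2-\gamma}$. An approximation within factor $n^{1-\gamma}$ therefore decides satisfiability with bounded error.

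Given a reconstructor instead, run it on $(M,d,\epsilon)$ and accept if its output differs from $M$ in at most $n^{2-\gamma}$ entries. A satisfiable formula is accepted with probability at least $2/3$, because $d^{1-\gamma}\epsilon\cdot n^2\le n^{2-\gamma}$. An unsatisfiable one is accepted with probability at most $2^{-n}$. □

Theorem 2.3 is needed only for the gap between the two ranks. Lemma 3.3 separates vertex cover number $\tau$ from $\tau+1$, so for a single target rank, the factor $n^{1-\gamma}$ already follows from the NP-completeness of Vertex Cover.

## 4 Subspace Reconstruction

We now prove Theorem 1.4 and Corollary 1.5. We reduce from deciding whether a system of equations $q=0$, each of degree at most 2 in variables $a_1,\dots,a_\ell$, has a solution in $\mathbb F_p^\ell$. This problem is NP-hard, since $a_i^2=a_i$ forces Boolean values and $a_k=1-a_ia_j$ expresses a NAND gate. By adding variables, we may assume that $\ell$ is large.

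### 4.1 The Linear System

Let $t\ge2$ be a constant to be chosen later. Put
$$h=\ell^t,\qquad J=h^t,\qquad K=\lfloor J/(2p)\rfloor,$$
and let $s$ be the smallest power of $p$ that is at least $2th\ell$.

Let $\mathbb E=\mathbb F_s$, and let $\mathbb L=\mathbb E(\theta)$ be an extension of degree $\ell$. As $p$ is fixed, these fields can be constructed in deterministic polynomial time [Sho90]. Lagrange interpolation provides coefficients $\lambda_z\in\mathbb L$ such that
$$f(\theta)=\sum_{z\in\mathbb E}\lambda_zf(z)\qquad\text{for all }f\in\mathbb E[X]\text{ of degree less than }s.\tag{4}$$

For $e\in\{0,\dots,2h-1\}^t$ and $b\in\mathbb E^t$, write
$$\operatorname{val}(e)=\sum_{k=1}^te_kh^{k-1},\qquad b^e=\prod_{k=1}^t b_k^{e_k},$$
with $0^0=1$. For $0\le j<J$, let $\langle j\rangle\in\{0,\dots,h-1\}^t$ be the vector of base-$h$ digits of $j$, so that $\operatorname{val}(\langle j\rangle)=j$.

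Let $U$ be the set of monomials of degree at most 2 in $a_1,\dots,a_\ell$. Our system has an unknown $x(u,z,b)\in\mathbb F_p$ for every $u\in U$, $z\in\mathbb E$ and $b\in\mathbb E^t$. The number of unknowns is $n=|U|s^{t+1}$. Define the following elements of $\mathbb L$:
$$\Lambda_u(e):=\sum_{z,b}x(u,z,b)\,\lambda_z\,b^e,\qquad y_u(j):=\Lambda_u(\langle j\rangle).$$
For a polynomial $q=\sum_{u\in U}q_uu$, write $y_q=\sum_uq_uy_u$. The constraints are as follows.

- **(C1)** $\Lambda_u(e)=y_u(\operatorname{val}(e))$, for all $u\in U$ and all $e\in\{0,\dots,2h-1\}^t$ with $\operatorname{val}(e)<J$.
- **(C2)** $y_u(pj)=y_u(j)^p$, for all $u\in U$ and $pj<J$.
- **(C3)** $y_u(j+1)=\sum_{i=1}^\ell\theta^{i-1}y_{a_iu}(j)$, for all $u\in U$ of degree at most 1 and $j+1<J$.
- **(C4)** $y_q(j)=0$, for every input equation $q=0$ and $j<J$.
- **(C5)** $y_1(0)=1$.

The map $y\mapsto y^p$ is $\mathbb F_p$-linear. Hence, in a basis of $\mathbb L$ over $\mathbb F_p$, these constraints form a system of linear equations in $x$, which can be written down in polynomial time.

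**Lemma 4.1 (Completeness).** *If the quadratic system has a solution, then (C1)–(C5) have a solution with $\|x\|_0\le|U|s$.*

**Lemma 4.2 (Soundness).** *If (C1)–(C5) have a solution with $\|x\|_0\le K$, then the quadratic system has a solution.*

### 4.2 Proof of Theorem 1.4

We first deduce the theorem from the two lemmas. Since $s=\Theta(\ell^{t+1})$ and $|U|=\Theta(\ell^2)$,
$$n=\Theta\big(\ell^{(t+1)^2+2}\big),\qquad|U|s=\Theta\big(\ell^{t+3}\big),\qquad K=\Theta\big(\ell^{t^2}\big).$$
Taking $t$ large in terms of $\gamma$ gives $|U|s\le n^\gamma$ and $K\ge n^{1-\gamma}$ for all large $\ell$.

If the linear system is infeasible, then so is the quadratic one, and we output $V=\{0\}$ and the all-ones vector $w$. Otherwise, we use Gaussian elimination to write its solution set as $w+V$. Constraint (C5) ensures $w\notin V$, and $\operatorname{dist}(w,V)$ is the least value of $\|x\|_0$ over all solutions. The two lemmas give the required gap.

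Finally, whether $w$ agrees with a vector of $V$ on a given set of coordinates is a question about the solvability of a linear system over $\mathbb F_p$. Extending the field does not change the answer, so it does not change the distance. It remains to prove the lemmas.

*Proof of Lemma 4.1.* Let $\beta\in\mathbb F_p^\ell$ be a solution, and put $\phi=\sum_i\beta_i\theta^{i-1}$. For $k\in[t]$, let $f_k\in\mathbb E[X]$ be the polynomial of degree less than $\ell$ with $f_k(\theta)=\phi^{h^{k-1}}$. Set
$$x(u,z,b)=\begin{cases}u(\beta)&\text{if }b=(f_1(z),\dots,f_t(z)),\\0&\text{otherwise.}\end{cases}$$
Then $\|x\|_0\le|U|s$. Each product $\prod_kf_k^{e_k}$ has degree less than $2th\ell\le s$, so (4) gives
$$\Lambda_u(e)=u(\beta)\prod_kf_k(\theta)^{e_k}=u(\beta)\,\phi^{\operatorname{val}(e)}.$$
This proves (C1) and shows that $y_u(j)=u(\beta)\phi^j$. Now (C2) holds because $u(\beta)\in\mathbb F_p$, and (C3) holds by the definition of $\phi$. Constraint (C4) holds because $q(\beta)=0$, and (C5) is immediate. □

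*Proof of Lemma 4.2.* At most $K$ points $b\in\mathbb E^t$ occur in the support of $x$. The $K+1$ functions $b\mapsto b^{\langle i\rangle}$, for $0\le i\le K$, are therefore linearly dependent on these points. So there is a nonzero polynomial $P(X)=\sum_{i=0}^KP_iX^i$ over $\mathbb E$ with $\sum_iP_i\,b^{\langle i\rangle}=0$ at each of them.

Multiply this identity by $x(u,z,b)\lambda_zb^{\langle j\rangle}$ and sum over $z$ and $b$. By (C1),
$$\sum_{i=0}^KP_i\,y_u(i+j)=\sum_{i=0}^KP_i\,\Lambda_u\big(\langle i\rangle+\langle j\rangle\big)=0\qquad(0\le j<J-K).\tag{5}$$
The polynomial $P$ is not constant, as otherwise (5) would contradict (C5).

Let $\bar{\mathbb L}$ be the algebraic closure of $\mathbb L$, and consider the algebra $\mathcal A=\bar{\mathbb L}[X]/(P)$. For $u\in U$, define an $\bar{\mathbb L}$-linear functional $Y_u$ on $\mathcal A$ by setting $Y_u(X^j)=y_u(j)$ for $j<\deg P$. By (5) and induction, the same formula holds for all $j<J-K$. In particular it holds for all $j\le pK$.

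Every $F\in\mathcal A$ can be written as $\sum_{j<K}F_jX^j$, and then $F^p=\sum_{j<K}F_j^pX^{pj}$. Hence (C2), (C3) and (C4) give, for all $F\in\mathcal A$,
$$Y_u(F^p)=Y_u(F)^p\qquad(u\in U),\tag{6}$$
$$Y_u(XF)=\sum_{i=1}^\ell\theta^{i-1}Y_{a_iu}(F)\qquad(\deg u\le1),\tag{7}$$
$$\sum_{u\in U}q_uY_u(F)=0\qquad(q\text{ an input equation}).\tag{8}$$
Iterating (6) shows that every $Y_u$ vanishes on the nilpotent elements of $\mathcal A$.

By the Chinese Remainder Theorem, we can write $1=\sum_rE_r$ in $\mathcal A$, where $r$ ranges over the distinct roots of $P$, each $E_r$ satisfies $E_r^2=E_r$, and $(X-r)E_r$ is nilpotent. Since $Y_1(1)=1$ by (C5), some root $r$ has $Y_1(E_r)\ne0$. Fix it, and put $c_u=Y_u(E_r)$.

By (6) we have $c_u^p=c_u$, so $c_u\in\mathbb F_p$. Moreover $Y_u(XE_r)=rc_u$, so (7) becomes
$$r\,c_u=\sum_{i=1}^\ell\theta^{i-1}c_{a_iu}\qquad(\deg u\le1).\tag{9}$$

Define $\beta_i=c_{a_i}/c_1\in\mathbb F_p$. Taking $u=1$ in (9) gives $r=\sum_i\theta^{i-1}\beta_i$. Taking $u=a_k$ then gives
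$$\sum_i\theta^{i-1}\,c_1\beta_i\beta_k=\sum_i\theta^{i-1}\,c_{a_ia_k}.$$
The elements $1,\theta,\dots,\theta^{\ell-1}$ are linearly independent over $\mathbb F_p$, so $c_{a_ia_k}=c_1\beta_i\beta_k$ for all $i$ and $k$. Thus $c_u=c_1u(\beta)$ for every $u\in U$. Applying (8) with $F=E_r$ yields $c_1q(\beta)=0$ for every input equation, and so $\beta$ is a solution. □

### 4.3 Proof of Corollary 1.5

We may assume $\gamma<1$. Take $V$ and $w$ from Theorem 1.4, applied with $\gamma/2$. Let $d=\dim V<n$, and let $A$ be an $n\times d$ matrix whose columns form a basis of $V$. Define
$$M=[\,A\mid A\mid\cdots\mid A\mid w\,],$$
with $n$ copies of $A$. This matrix has rank $d+1$.

Replacing $w$ by a nearest vector of $V$ shows that $\operatorname{Rig}_M(d)\le\operatorname{dist}(w,V)\le n$. Conversely, fewer than $n$ changes leave some copy of $A$ intact. If the resulting matrix has rank at most $d$, then its column space is $V$, so its last column was changed in at least $\operatorname{dist}(w,V)$ places. Hence $\operatorname{Rig}_M(d)=\operatorname{dist}(w,V)$. The two cases of Theorem 1.4 differ by a factor greater than $n^{1-\gamma}\ge d^{1-\gamma}$. □

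## A Proof of Fact 3.1

Write $*$ for the set of all rows or of all columns. The rows in $R$ span all the rows, so $T=W\,T_{R,*}$ for some matrix $W$. In particular $T_{*,C}=W\,T_{R,C}$. The left-hand side has rank $|C|=|R|$, so the square matrix $T_{R,C}$ is invertible, and $W=T_{*,C}(T_{R,C})^{-1}$. Substitute this into $T=W\,T_{R,*}$ and restrict to the rows $X$ and the columns $Y$. □

## References

[ABSS97] S. Arora, L. Babai, J. Stern, and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *J. Comput. Syst. Sci.*, 54(2), 1997.

[Ale03] M. Alekhnovich. More on average case vs approximation complexity. In *FOCS*, 2003.

[APY09] N. Alon, R. Panigrahy, and S. Yekhanin. Deterministic approximation algorithms for the nearest codeword problem. In *APPROX-RANDOM*, 2009.

[BBB+19] F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, and D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. In *SODA*, 2019. arXiv:1807.06101.

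[BK02] P. Berman and M. Karpinski. Approximating minimum unsatisfiability of linear equations. In *SODA*, 2002.

[BKW17] K. Bringmann, P. Kolev, and D. P. Woodruff. Approximation algorithms for $\ell_0$-low rank approximation. In *NIPS*, 2017. arXiv:1710.11253.

[CFG+24] V. Cohen-Addad, C. Fan, S. Ghoshal, E. Lee, A. de Mesmay, A. Newman, and T. C. Wang. A PTAS for $\ell_0$-low rank approximation: Solving dense CSPs over reals. In *SODA*, 2024. arXiv:2311.00892.

[DGK16] R. David, E. Goldenberg, and R. Krauthgamer. Local reconstruction of low-rank matrices and subspaces. ECCC Report TR15-128, Revision 2, 2016.

[DKK+18] I. Dinur, S. Khot, G. Kindler, D. Minzer, and M. Safra. Towards a proof of the 2-to-1 games conjecture? In *STOC*, 2018.

[DKRS03] I. Dinur, G. Kindler, R. Raz, and S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 23(2), 2003.

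[FGL+20] F. V. Fomin, P. A. Golovach, D. Lokshtanov, F. Panolan, and S. Saurabh. Approximation schemes for low-rank binary matrix approximation problems. *ACM Trans. Algorithms*, 16(1), 2020. arXiv:1807.07156.

[Gee99] J. F. Geelen. Maximum rank matrix completion. *Linear Algebra Appl.*, 288, 1999.

[GUV09] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56(4), 2009.

[Hir22] S. Hirahara. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022.

[Ila20] R. Ilango. Approaching MCSP from above and below: Hardness for a conditional variant and $\mathrm{AC}^0[p]$. In *ITCS*, 2020.

[KMS17] S. Khot, D. Minzer, and M. Safra. On independent sets, 2-to-2 games, and Grassmann graphs. In *STOC*, 2017.

[KMS23] S. Khot, D. Minzer, and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Ann. of Math.*, 198(1), 2023.

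[KR08] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.*, 74(3), 2008.

[KS03] R. Krauthgamer and O. Sasson. Property testing of data dimensionality. In *SODA*, 2003.

[Mur00] K. Murota. *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[Ope26] OpenAI. Manuscript on polynomial-factor hardness of the closest vector and nearest codeword problems, 2026. Cited from memory.

[PR94] P. Pudlák and V. Rödl. Some combinatorial-algebraic problems from complexity theory. *Discrete Math.*, 136, 1994.

[PV05] F. Parvaresh and A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. In *FOCS*, 2005.

[RBG01] L. Rónyai, L. Babai, and M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.*, 14(3), 2001.

[Sho90] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.*, 54, 1990.

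[Val77] L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, 1977.
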